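\documentclass[final,oneside,onecolumn]{article}
\usepackage[body={6in,9.5in},top=0.9in,left=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{\bf\large A Hitting-Time Analysis of Optimization over Polytopes\\ When Good Gradient Estimates Are Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boonsiriphatthanajaroen and Henderson show that stochastic away-step Frank-Wolfe visits an $\eps$-optimal point within $\mathcal O(1/\eps)$ expected iterations if each gradient estimate is ``good'' with a probability $p$ that is within order $\eps$ of one. We ask how far $p$ can be lowered. The objective is smooth and strongly convex with condition number $\kappa$, the feasible region is a fixed $d$-dimensional polytope, bad estimates are arbitrary, and function values are unavailable. We show that $\mathcal O(\log(1/\eps))$ estimates suffice for every fixed $p>0$, using a method that is not computationally efficient. We then prove nearly matching lower bounds that hold for all algorithms. For fixed $p\le 1/2$ and $\kappa\to\infty$, the optimal coefficient of $\log(1/\eps)$ is $\kappa^{\lfloor 1/(2p)\rfloor+o(1)}$ if $d=1$. It is $\kappa^{(d-1)/p+\mathcal O(1)}$ if $d\ge2$, where the bound on the $\mathcal O(1)$ term depends on the polytope and the accuracy tolerance, but not on $p$.
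\end{abstract}

\section{Introduction}

Frank-Wolfe algorithms minimize a smooth function over a polytope by solving one linear program per iteration. In simulation optimization the cost vector of that program is a gradient estimate, which may be badly wrong. We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\X}f(x),
\end{equation}
where $\X\subset\R^d$ is a bounded polytope with nonempty interior, and $f$ is smooth and strongly convex with condition number $\kappa$.

Boonsiriphatthanajaroen and Henderson \cite{BH} study the first iteration $T_\eps$ at which the iterate is $\eps$-optimal. Their iteration bounds \cite[Theorems 5.1 and 5.2]{BH} use only one property of the estimates: given the past, each estimate meets an accuracy condition, or is \emph{good}, with probability at least $p$. For the away-step algorithm they obtain $\E T_\eps=\mathcal O(1/\eps)$ and exponential tails when $1-p$ is a small multiple of $\eps$. This demand on $p$ accounts for a factor $1/\eps$ in their bounded-variance sample size.

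We study the best conclusion that this hypothesis allows. Two features of the framework matter. First, function values are never observed, so a step cannot be checked. If $p\le1/2$, the estimates may come from two different objectives with equal probability, and then no algorithm can tell which minimizer is the right one. Second, $T_\eps$ requires only that the algorithm \emph{visit} a near-optimal point. The problem therefore remains meaningful for every $p>0$.

The away-step algorithm itself cannot go far in this direction. On a one-dimensional example its hitting time is a power of $1/\eps$ for every fixed $p<1$. A different algorithm attains $\mathcal O(\log(1/\eps))$, with exponential tails, for every fixed $p>0$. Our main results identify the price, which is a power of $\kappa$. We find the exponent exactly when $d=1$, and up to an additive constant independent of $p$ when $d\ge2$; see Table~\ref{tab:results}. For fixed, sufficiently large $\kappa$, we also show that a hitting time polylogarithmic in $1/\eps$ is attainable if and only if $1/p=\mathcal O(\log\log(1/\eps))$.

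The results have three restrictions. The upper bound counts gradient estimates only, and its algorithm is neither a Frank-Wolfe method nor computationally efficient. The additive constant for $d\ge2$ is exponential in $d$, so there the bounds match only to leading order as $p\to0$. Finally, no bound on the variance is assumed. The lower bounds persist for unbiased, independent and identically distributed (i.i.d.) estimates when $1/p$ is not an integer, but a fixed variance bound would let one raise $p$ by averaging, as in \cite[Section 6]{BH}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:algs} gives the model and the algorithms. Section~\ref{sec:prep} contains the hard instances and the geometric lemmas. Section~\ref{sec:iter} bounds the hitting times of the two algorithms, and Section~\ref{sec:minimax} gives the bounds that apply to all algorithms.

\section{Related Work}\label{sec:related}

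With exact gradients, the away-step algorithm converges linearly on \eqref{eq:problem} \cite{BS,LJ}. Goldfarb, Iyengar and Zhou \cite{GIZ} obtain linear convergence for finite sums by increasing the sample size geometrically. In these analyses the gradient error is absent or vanishes over time.

Analyses based on good events originate in work on trust-region and line-search methods \cite{BCMS,CS,PS}; see \cite{BCS} for a recent account of the oracle models. Most of them need $p>1/2$. Gratton, Royer, Vicente and Zhang \cite{GRVZ} allow smaller $p$ when function values are exact, and Scheinberg and Xie \cite{SX} allow it when function values are noisy. Both methods use the values to reject bad steps, which is impossible here.

A majority of corrupted inputs is also the subject of list-decodable learning \cite{CSV}, where a fixed sample is corrupted and the output is a list of candidates. The closest result of this type that we know is due to Diakonikolas, Karmalkar, Park and Tzamos \cite{DKPT}. They allow most gradients to be corrupted, but by additive noise whose law does not depend on the query point. Our bad estimates may depend on the query point, and our lower bounds exploit this. We know of no earlier published bounds that identify the dependence on $\kappa$ and $p$ in our setting.

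Several of our tools are borrowed. Reducing the weight of candidates that disagree with the answers is standard in noisy search \cite{DTUW,EKS}, and search with several targets is studied in \cite{DMS}. The weighted median used in noisy search is not adequate when $p\le1/2$, and Lemma~\ref{lem:point} replaces it. One step in that lemma is a discrete form of a principle behind conical density theorems \cite{Mattila}: a set of dimension greater than $d-1$ surrounds some of its points. The guessing game in Lemma~\ref{lem:game} is a variant of the LeadingOnes problem \cite{DJW}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
{\bf Algorithm}&{\bf Probability $p$}&{\bf Expected hitting time}&{\bf Source}\\
Away-step&$1-p\le c\,\eps$, $c$ small&$\mathcal O(1/\eps)$&\cite{BH}\\
Away-step&$1-p=\mathcal O(1/\log\frac1\eps)$&$\mathcal O(\log\frac1\eps)$&Theorem~\ref{thm:away}\\
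Away-step&fixed $p<1$&$\eps^{-\Omega(1)}$ on an example&Theorem~\ref{thm:away}\\
Optimal, $d=1$&fixed $p\le1/2$&$\kappa^{\lfloor1/(2p)\rfloor+o(1)}\log\frac1\eps$&Theorem~\ref{thm:main}\\
Optimal, $d\ge2$&fixed $p\le1/2$&$\kappa^{(d-1)/p+\mathcal O(1)}\log\frac1\eps$&Theorem~\ref{thm:main}
\end{tabular}
\caption{Hitting times when estimates are good with probability $p$. The last two rows are both upper and lower bounds, for a fixed polytope and tolerance, as $\eps\to0$ and then $\kappa\to\infty$.}\label{tab:results}
\end{table}

\section{Algorithms}\label{sec:algs}

Let $D$ be the diameter of $\X$. After a translation, $\X$ contains the Euclidean ball of some radius $\rho>0$ about the origin. Fix a tolerance $\eps_g\in(0,1/(4D))$. The symbols $C,C_0,C_1,\dots$ denote constants, at least $1$, that depend only on $\X$ and $\eps_g$. The value of $C$ may change from line to line.

\begin{assp}\label{as:f}
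On $\X$, the function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$, and $x^*$ for the minimizer.
\end{assp}

In iteration $k\ge0$, an algorithm chooses a point $X_k\in\X$ and an \emph{active set} $U_k$, that is, a set of vertices of which $X_k$ is a convex combination with positive weights. It then receives one vector $G_k$. The algorithm may be randomized, and it knows $\X,\eps_g,\mu,L,p$ and $\eps$. Its hitting time is $T_\eps=\inf\{k\ge0:f(X_k)-f^*\le\eps\}$. The following notion of accuracy is that of \cite[Definition 5.2]{BH}.

\begin{defn}
A vector $g$ is \emph{good} at a point $x$ with active set $U$ if
\[
\|g-\nabla f(x)\|\le\eps_g\,\Gamma(g,U),\qquad\text{where}\quad\Gamma(g,U)=\max_{v\in U}g^Tv-\min_{s\in\X}g^Ts .
\]
\end{defn}

\begin{assp}\label{as:oracle}
On the event $\{k<T_\eps\}$, the estimate $G_k$ is good at $(X_k,U_k)$ with probability at least $p$, conditionally on everything that precedes it.
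\end{assp}

We call such a source of estimates a \emph{$p$-oracle}. It is \emph{i.i.d.} if each answer is drawn independently from a law that depends only on the query point. The minimax hitting time is
\[
H(p,\eps)=\inf_{\text{algorithms}}\ \sup_{f,\ p\text{-oracles}}\E T_\eps ,
\]
where $f$ ranges over the functions satisfying Assumption~\ref{as:f}.

\subsection{The Away-Step and Reweighting Algorithms}

The away-step algorithm \cite[Algorithm 2]{BH} finds vertices $v$ and $s$ attaining $\Gamma(G_k,U_k)$. Its direction $d_k$ is whichever of $s-X_k$ and $X_k-v$ has the smaller inner product with $G_k$. Its step size is $-G_k^Td_k/(L\|d_k\|^2)$, truncated to keep the vertex weights nonnegative. An away step of maximal length removes $v$ from the active set and is called a \emph{drop}.

Our second algorithm searches all nonempty faces of $\X$, including $\X$ itself, in parallel. Put $r=\sqrt{2\eps/L}$. For each face $F$, fix a set $Y_F\subset F$ of at most $(1+20D/r)^d$ points that comes within $r/10$ of every point of $F$. The algorithm summarizes the answers at a point by a few sets of the following form.

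\begin{defn}
A \emph{shell} at $x$ is a set $\{y:t\le\|y-x\|\le4\kappa t\}$ with $t>0$. A \emph{notched shell} is obtained from a shell by removing all $y$ for which $y-x$ makes an angle of at most $45^\circ$ with some fixed nonzero vector. A \emph{cell} for the face $F$ is a shell if $F\ne\X$, and a notched shell if $F=\X$.
\end{defn}

\begin{algorithm}[hbt]
\caption{Reweighting, with integer parameters $\ell$ and $R$}\label{alg:rw}
\begin{algorithmic}
\STATE Give weight $1$ to each point of each set $Y_F$
\FOR{rounds $n=1,2,\dots$}
\FOR{each face $F$}
\STATE Choose $x\in Y_F$ by applying Lemma~\ref{lem:point} to the weights on $Y_F$
\STATE Spend $R$ iterations at $x$, with any fixed active set
\STATE Form at most $\ell$ cells at $x$ from the answers, as in Lemma~\ref{lem:cells}
\STATE Halve the weight of each point of $Y_F$ that lies in none of the cells
\ENDFOR
\ENDFOR
\end{algorithmic}
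\end{algorithm}

\section{Preparatory Results}\label{sec:prep}

\subsection{Results for the Lower Bounds}

We encode the minimizer by a word whose letters specify its position on successively finer scales. The oracle answers from a short list, which contains a good estimate but says nothing about the next $m$ letters. For a word $y$, let $y|j$ denote its prefix of length $j$.

\begin{defn}\label{def:hard}
Let $\Sigma$ be an alphabet of $q\ge2$ letters, let $m,n\ge1$, and put $M=mn$. A \emph{$(q,m,n,\ell)$-family} consists of objectives $f_y$, $y\in\Sigma^M$, satisfying Assumption~\ref{as:f}, and sets $V_w\subset\R^d$ indexed by the words of length at most $M$, with the following properties.
\begin{enumerate}
\item[(i)] $V_\emptyset=\R^d$, each set is contained in the sets of its prefixes, and distinct words of equal length have disjoint sets.
\item[(ii)] Every $\eps$-optimal point of $f_y$ lies in $V_y$.
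\item[(iii)] For each word $w$ of length $i\le M-m$ and each $x\in\X\cap V_w$, there is a list $\Lambda(w,x)$ of $\ell$ vectors. If $y$ extends $w$ and $x\notin V_{y|i+m}$, then some entry is good for $f_y$ at $x$, for every active set.
\end{enumerate}
\end{defn}

Shorter lists can always be padded to length $\ell$.

\begin{lemma}\label{lem:game}
Suppose a $(q,m,n,\ell)$-family exists and $p\le1/\ell$. For every algorithm there are a word $y$ and an i.i.d.\ $p$-oracle for $f_y$ such that $\E T_\eps\ge nq^m/8$. If $p<1/\ell$, the oracle can also be taken to be unbiased.
\end{lemma}

\begin{proof}
Given $x$, let $i$ be the largest multiple of $m$ with $x\in V_{y|i}$. The oracle returns $\nabla f_y(x)$ if $i=M$, and a uniformly random entry of $\Lambda(y|i,x)$ otherwise. By (iii), the answer is good with probability at least $1/\ell$.

Draw $y$ uniformly, and view it as $n$ independent blocks of $m$ letters. By (i), the words whose sets contain $x$ form a chain. Extend the longest of them in a fixed way to a word $z(x)\in\Sigma^M$, and regard $z(x)$ as a guess for $y$. Suppose the algorithm is told how many leading blocks of each guess are correct. This determines $y|i$, so the algorithm can simulate the oracle with its own randomness. Condition on all of that randomness. By (ii), $T_\eps$ is at least the number of guesses that precede the first correct one. We may assume that this number is finite for every $y$.

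Charge each of these guesses to its first wrong block. Fix a block and condition on all the others. Consider the guesses that are correct on all earlier blocks. Until one of them is also correct on the fixed block, the feedback is the same for all remaining values of that block. Hence these guesses propose values for the block in a fixed order, and the expected charge to the block is at least $(q^m-1)/2\ge q^m/4$. Summing over blocks shows that $\E T_\eps\ge nq^m/4$ for some $y$.

If $p<1/\ell$, take $0<\sigma\le1-\ell p$ and let $\bar g(x)$ be the mean answer at $x$. With probability $\sigma$, replace the answer by $(\nabla f_y(x)-(1-\sigma)\bar g(x))/\sigma$. This gives an unbiased i.i.d.\ $p$-oracle. Each probability $\Prob(T_\eps>k)$ is at least $(1-\sigma)^k$ times its former value, so $\E T_\eps\ge nq^m/8$ for small $\sigma$.
\end{proof}

Our first family spends two list entries on each letter, and uses only exact gradients.

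\begin{lemma}\label{lem:exact}
Suppose $b=\lfloor(\kappa-1)/10\rfloor\ge2$ and $\eps\le\mu\rho^2\kappa^{-2mn}$. There is a $(b,m,n,2m)$-family in which the entry required by (iii) equals $\nabla f_y(x)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{0,\dots,b-1\}$ and $r_j=\rho(5b)^{-j}$. For $y\in\Sigma^M$, put $c_0=0$ and, for $1\le j\le M$,
\[
c_j=c_{j-1}+5r_jy_j,\qquad V_{y|j}=\{x:|x_1-c_j|\le2r_j\}.
\]
Words that differ only in the last letter have disjoint sets. Also, $|c_j-c_{j-1}|+2r_j\le5br_j=r_{j-1}$, so
\begin{equation}\label{eq:nest1}
V_{y|j}\subset\{x:|x_1-c_{j-1}|\le r_{j-1}\}.
\end{equation}
This proves (i) and shows that $|c_M|\le\rho$.

Put $A=5b\mu$. Let $h_j:\R\to\R$ be the continuous function with
\[
h_j(t)=\begin{cases}0&\text{if }|t-c_j|\le r_j,\\ \mu(c_j-c_{j-1})\pm Ar_j&\text{if }\pm(t-c_j)\ge2r_j,\end{cases}
\]
that is affine on the two remaining intervals. Since $0\le\mu(c_j-c_{j-1})\le Ar_j$, its slopes lie in $[0,2A]$. By \eqref{eq:nest1}, the open intervals on which different $h_j$ vary are disjoint, and every $h_j$ vanishes at $c_M$. Define
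\[
f_y(x)=\phi_y(x_1)+\frac\mu2\sum_{i=2}^dx_i^2,\qquad \phi_y'(t)=\mu(t-c_M)+\sum_{j=1}^Mh_j(t).
\]
The slopes of $\phi'_y$ lie in $[\mu,\mu+2A]\subset[\mu,L]$, and the minimizer is $(c_M,0,\dots,0)\in\X$. Since $\eps\le\mu r_M^2$, strong convexity gives (ii).

For (iii), let $j$ be the first index with $x\notin V_{y|j}$. Then $x$ lies on the same side of all the slabs $V_{y|k}$ with $k\ge j$. The sum telescopes, giving
\[
\phi_y'(x_1)=\mu(x_1-c_{j-1})+\sum_{k<j}h_k(x_1)\pm A\sum_{k=j}^Mr_k .
\]
The prefix $y|j-1$ is the only word of its length whose set contains $x$. So $\nabla f_y(x)$ is determined by $x$, $j$ and the sign. In (iii) we have $i<j\le i+m$, which leaves at most $2m$ possibilities.
\end{proof}

The second family uses the tolerance in the definition of a good estimate. Put $\delta=\eps_g\rho/4$, and note that $\delta<\rho/(16D)\le1/32$.

\begin{lemma}\label{lem:relative}
Suppose $\|x^*\|\le\rho/2$. If $\|g-\nabla f(x)\|\le\delta\|\nabla f(x)\|$, then $g$ is good at $x$ for every active set $U$.
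\end{lemma}

\begin{proof}
We may assume that $u=\nabla f(x)\ne0$. The point $s=x^*-\rho u/(2\|u\|)$ is feasible, and $u^T(x-x^*)\ge0$ by convexity. Hence
\[
\Gamma(g,U)\ge g^T(x-s)\ge u^T(x-s)-\delta D\|u\|\ge(\rho/2-\delta D)\|u\|\ge\rho\|u\|/4 .
\]
Multiplying by $\eps_g$ gives the claim.
\end{proof}

We now place the minimizers in a hyperplane, and tilt the objectives so that their gradients along the hyperplane are almost normal to it. A single list entry then conceals $d-1$ coordinates over a range of scales of order $\kappa$.

\begin{lemma}\label{lem:tilt}
Let $d\ge2$. There are a constant $C_0$ and an integer $\ell_0$, depending only on $\X$ and $\eps_g$, with the following property. If $b=\lfloor(\kappa-1)/C_0\rfloor\ge2$ and $\eps\le\mu\rho^2\kappa^{-2mn}$, then a $(b^{d-1},m,n,m+\ell_0)$-family exists.
\end{lemma}

\begin{proof}
\textit{Part I: The profile.} Put $\tau=\delta/20$ and $B=8/\tau$. Write $z=(z',z_d)$, let $e_d$ be the last coordinate vector, and consider the asymmetric (Randers) norm
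\[
\omega(z)=z_d+\sqrt{\tau^2\|z'\|^2+4z_d^2},\qquad
\nabla\omega(z)=e_d+\frac{(\tau^2z',\,4z_d)}{\sqrt{\tau^2\|z'\|^2+4z_d^2}}\quad(z\ne0).
\]
It is convex and positively homogeneous, with $\tau\|z\|/2\le\omega(z)\le3\|z\|$ and $\|\nabla\omega\|\le3$. The square root is at least $\tau\|z\|$, so
\begin{equation}\label{eq:flat}
\|\nabla\omega(z)-e_d\|\le5\tau=\delta/4\qquad\text{whenever }z\neq0\text{ and }|z_d|\le\tau^2\|z\|.
\end{equation}
Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$, and let $\psi=\chi\circ\omega$. Then $\psi$ is convex, nonnegative and $C^2$. It vanishes for $\|z\|\le1/3$, and $\|\nabla\psi\|\le3$. If $\|z\|\ge B$, then $\omega(z)\ge4$, so
\begin{equation}\label{eq:far}
\nabla\psi(z)=\nabla\omega(z)\quad\text{and}\quad\psi(z)\ge\omega(z)-2\ge\tau\|z\|/4 .
\end{equation}
By homogeneity of $\omega$, there is a constant $C_1$ with $\|\nabla^2\psi(z)\|\le C_1/(1+\|z\|)$ for all $z$.

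\textit{Part II: The objectives.} Set
\[
C_2=\frac{96\sqrt d}{\tau^2},\quad C_3=\frac{16B}{\delta},\quad C_0=3C_1C_2C_3,\quad\lambda=\frac1{C_2b},\quad A=\frac{C_3\mu}\lambda,\quad r_j=\rho\lambda^j .
\]
Let $\Sigma=\{0,\dots,b-1\}^{d-1}\times\{0\}$. For $y\in\Sigma^M$, put $c_0=0$ and $c_j=c_{j-1}+3Br_jy_j$. For $j\ge1$, let $V_{y|j}$ be the closed ball of radius $Br_j$ about $c_j$. Words that differ only in the last letter have disjoint balls. Since $\|c_j-c_{j-1}\|+Br_j\le4B\sqrt d\,br_j\le r_{j-1}/3$,
\begin{equation}\label{eq:nest2}
V_{y|j}\subset\{x:\|x-c_{j-1}\|\le r_{j-1}/3\}.
\end{equation}
This proves (i) and shows that $\|c_M\|\le\rho/3$. Define
\[
f_y(x)=\frac\mu2\|x-c_M\|^2+\sum_{k=1}^MAr_k^2\,\psi\Big(\frac{x-c_k}{r_k}\Big).
\]
This function is $\mu$-strongly convex, and by \eqref{eq:nest2} it attains its minimum value $0$ at $c_M$. Since $\lambda\ge1/\kappa$, we have $\eps\le\mu r_M^2$, which gives (ii).

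Fix $x\in\X$. Let $j$ be the first index with $x\notin V_{y|j}$, or $j=M+1$ if there is none. By \eqref{eq:nest2}, the summands with $k\le j-2$ have zero gradient and zero Hessian at $x$. For $k>j$ we have $\|x-c_k\|\ge(B-1/3)r_j\ge r_j$, so the $k$th Hessian has norm at most $AC_1\lambda^{k-j}$. The Hessians for $k=j-1$ and $k=j$ have norm at most $AC_1$ each. Therefore
\[
\|\nabla^2f_y(x)\|\le\mu+3AC_1=\mu(1+C_0b)\le L,
\]
and Assumption~\ref{as:f} holds.

\textit{Part III: The lists.} Suppose $j\le M$. Then $\|x-c_M\|\le2Br_{j-1}$, because both points lie in $V_{y|j-1}$ if $j\ge2$, and because $D\le B\rho$ if $j=1$. So the gradient of the quadratic term has norm at most $\delta Ar_j/8$. The summands with $k>j$ contribute at most $3Ar_j\lambda/(1-\lambda)\le\delta Ar_j/8$. By \eqref{eq:far},
\begin{equation}\label{eq:grad}
\|\nabla f_y(x)-u_j(x)-Ar_j\nabla\omega(x-c_j)\|\le\delta Ar_j/4 ,
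\end{equation}
where $u_j(x)$ is the gradient of summand $j-1$, and $u_1=0$. As before, $x$ and $j$ determine $y|j-1$, and hence they determine $u_j(x)$.

Let $J$ be the length of the longest word whose set contains $x$. It depends only on $x$, and $j\le J+1$.

\textit{Case I: $j\le J-1$.} The point $x$ lies in the set of some one-letter extension of $y|j-1$, so $u_j(x)=0$ by \eqref{eq:nest2}. It also lies in the set of a word of length $j+1$. All centers have last coordinate zero, so $|x_d|\le Br_{j+1}\le\lambda\|x-c_j\|\le\tau^2\|x-c_j\|$. By \eqref{eq:flat} and \eqref{eq:grad},
\[
\|\nabla f_y(x)-Ar_je_d\|\le\delta Ar_j/2 .
\]
In particular $\|\nabla f_y(x)\|\ge Ar_j/2$, and $Ar_je_d$ is good by Lemma~\ref{lem:relative}.

\textit{Case II: $j\in\{J,J+1\}$.} By \eqref{eq:grad}, $\nabla f_y(x)$ lies in the ball of radius $4Ar_j$ about $u_j(x)$. Convexity, \eqref{eq:far} and the inequality $\|x-c_M\|\le2\|x-c_j\|$ give
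\[
\|\nabla f_y(x)\|\ge\frac{f_y(x)}{\|x-c_M\|}\ge\frac{\tau Ar_j}8 .
\]
That ball has a $(\delta\tau Ar_j/8)$-net of at most $(1+64/(\delta\tau))^d$ points, which can be chosen knowing only $x$ and $j$. By Lemma~\ref{lem:relative}, one of the net points is good.

For a word $w$ of length $i$, let $\Lambda(w,x)$ consist of the vectors $Ar_je_d$ for $i<j\le i+m$, together with the nets for those $j\in\{J,J+1\}$ that lie in $\{1,\dots,M\}$. This proves (iii) with $\ell_0=2\lceil(1+64/(\delta\tau))^d\rceil$.
\end{proof}

\subsection{Results for the Reweighting Algorithm}

Let $F^*$ be the face whose relative interior contains $x^*$, and fix $y^*\in Y_{F^*}$ with $\|y^*-x^*\|\le r/10$. The vector $\nabla f(x^*)$ is orthogonal to the directions of $F^*$. Hence every $x\in F^*$ with $\|x-x^*\|\le r$ is $\eps$-optimal.

\begin{lemma}\label{lem:cells}
There is a rule that turns $R$ answers at a point $x$ of a face $F$ into at most $\ell$ cells at $x$, with the following property. If $F=F^*$, $\|x-x^*\|>r$, and more than $R/(\ell+1)$ of the answers are good, then $y^*$ lies in one of the cells.
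\end{lemma}

\begin{proof}
We state the rule in each case and verify it under the three hypotheses. Put $t=\|x-x^*\|$, so that $0.9t\le\|x-y^*\|\le1.1t$.

\textit{Case I: $F=\X$.} Say that an answer $G$ \emph{supports} a vector $g\ne0$ if $\|G-g\|\le\|G\|/4$. Call $g$ \emph{popular} if more than $R/(\ell+1)$ answers support it. Choose a maximal collection of popular vectors $g_i$ whose sets of supporters are pairwise disjoint. It has at most $\ell$ members. For each $g_i$, take the shell with inner radius $0.54\|g_i\|/L$, notched in the direction $g_i$.

Since $\Gamma(G,U)\le D\|G\|$, every good answer supports $\nabla f(x)$. So $\nabla f(x)$ is popular, and it shares a supporter with some $g_i$. The ratio of the norms of these two vectors lies in $[3/5,5/3]$, and their angle is at most $2\arcsin(1/4)<29^\circ$. Because $\nabla f(x^*)=0$, we have $\mu t\le\|\nabla f(x)\|\le Lt$, and therefore
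\[
0.54\,\|g_i\|/L\le\|y^*-x\|\le(11/6)\,\|g_i\|/\mu .
\]
Thus $y^*$ is in the shell. By convexity, $x^*-x$ makes an angle of at least $90^\circ$ with $\nabla f(x)$. Its angle with $y^*-x$ is at most $\arcsin(0.1)<6^\circ$. So the angle between $y^*-x$ and $g_i$ exceeds $55^\circ$, and $y^*$ avoids the notch.

\textit{Case II: $F\ne\X$.} Let $\Pi$ be the orthogonal projection onto the directions of $F$, and let $Z(G)=\|\Pi G\|+\Gamma(G,U)/D$. Say that $G$ supports a point $y\in Y_F\setminus\{x\}$ if
\[
\mu\|y-x\|/1.1\le Z(G)\le3L\|y-x\|/0.9 ,
\]
and define popularity as before. Repeatedly select the popular point nearest to $x$ that is not yet covered, and add the shell whose inner radius is its distance from $x$. Successive selected distances have ratio greater than $4\kappa$, so the selected points have disjoint sets of supporters. Hence at most $\ell$ shells cover all popular points.

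It remains to show that $\mu t\le Z(G)\le3Lt$ for every good $G$, since then $y^*$ is popular. Let $v$ and $s$ attain $\Gamma=\Gamma(G,U)$. As $x\in F$, we have $v\in F$, so $\nabla f(x^*)^T(v-s)\le0$. Thus
\[
\Gamma\le(G-\nabla f(x^*))^T(v-s)\le D(Lt+\eps_g\Gamma)\le DLt+\Gamma/4 .
\]
This gives $\Gamma/D\le4Lt/3$ and $\|G-\nabla f(x)\|\le\Gamma/(4D)\le Lt/3$. Since $\Pi\nabla f(x^*)=0$, Assumption~\ref{as:f} gives $\mu t\le\|\Pi\nabla f(x)\|\le Lt$. Therefore $\mu t\le\|\Pi G\|+\Gamma/(4D)\le Z(G)\le8Lt/3$.
\end{proof}

The next lemma supplies a query point at which no outcome can protect all of the weight. Define
\[
\alpha(\ell)=\begin{cases}\lfloor\ell/2\rfloor&\text{if }d=1,\\(d-1)\ell&\text{if }d\ge2.\end{cases}
\]

\begin{lemma}\label{lem:point}
Let $Y$ be a nonempty finite subset of a face $F$, with positive weights $w$. There is a point $x\in Y$ such that, for every $\ell\ge1$, any collection of at most $\ell$ cells at $x$ leaves uncovered a subset of $Y$ of weight at least $\theta\,w(Y)$, where
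\[
\theta=\kappa^{-\alpha(\ell)}\exp\big(-C\ell\sqrt{\log4\kappa}\big).
\]
\end{lemma}

\begin{proof}
Put $s=\sqrt{\log4\kappa}>1$ and $h=\lceil4de^s\rceil$. Let $E$ be the set of vectors $u\in\mathbb Z^d$ with $9\sqrt d\le\|u\|\le11\sqrt d$, and let $C_4=\sum_{u\in E}\|u\|_1$.

\textit{Part I: Choosing $x$.} We construct sets $Y=S_0\supset S_1\supset\cdots$. In step $j$, choose a subset of $S_j$ of least diameter $\Delta_j$ among those of weight at least $w(S_j)/2$. If $\Delta_j=0$, the subset is a single point. We then take $x$ to be that point, and call the step \emph{terminal}.

Otherwise, enclose the subset in a cube of side $\Delta_j$ in the affine hull of $F$. Subcubes of side $\Delta_j/h$ partition the subset into at most $h^{\dim F}$ \emph{pieces}. If some piece has weight at least $w(S_j)/(4C_4h^{d-1})$, take it as $S_{j+1}$ and call the step \emph{plain}. This always happens when $F\ne\X$.

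If there is no such piece, then $F=\X$, and we call the step \emph{rich}. Call a piece \emph{heavy} if its weight is at least $w(S_j)/(4h^d)$. The heavy pieces have total weight at least $w(S_j)/4$, so there are more than $C_4h^{d-1}$ of them. Index the pieces by $z\in\{1,\dots,h\}^d$. For $u\in E$, at most $\|u\|_1h^{d-1}$ of the progressions $z+\mathbb Zu$ meet this box, since each of them contains an index $z'$ in the box with $z'+u$ outside it. Each progression has at most one last heavy index. Hence some heavy index $z$ is not last for any $u\in E$. Take its piece as $S_{j+1}$.

In both kinds of step,
\begin{equation}\label{eq:shrink}
\Delta_{j+1}\le\diam S_{j+1}\le\sqrt d\,\Delta_j/h<\Delta_j .
\end{equation}
So the construction terminates, and $x$ belongs to every $S_j$.

\textit{Part II: The weight seen from $x$.} For a nonterminal step $j$, let
\[
A_j=\{y\in S_j:\|y-x\|\ge\Delta_j/h\}.
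\]
The set $S_j\setminus A_j$ has diameter less than $\Delta_j$, so $w(A_j)\ge w(S_j)/2$.

Suppose that step $j$ is rich, and let $g$ be a unit vector. Choose $u\in E$ with $\|u-10\sqrt d\,g\|\le\sqrt d/2$, and choose $k\ge1$ such that $z+ku$ is heavy. For $y$ in that piece, the vector $(y-x)h/\Delta_j$ is within $1.5k\sqrt d$ of $10k\sqrt d\,g$. Thus, \emph{for every direction $g$, the set $A_j$ contains a heavy piece lying within $45^\circ$ of $g$ as seen from $x$}.

Next suppose that one cell meets both $A_i$ and $A_j$, where $i<j$. By \eqref{eq:shrink},
\[
\Delta_i/h\le4\kappa\diam S_j\le4\kappa(\sqrt d/h)^{j-i}\Delta_i .
\]
So each cell meets at most $P=1+\log(4\kappa h)/\log(h/\sqrt d)$ of the sets $A_j$. Our choice of $h$ gives $\log(h/\sqrt d)\ge s$ and $\log h\le s+C$, and hence $P\le s+C$.

\textit{Part III: Counting.} Fix at most $\ell$ cells. Call a plain step $j$ \emph{served} if some cell meets $A_j$. Call a rich step $j$ served if every heavy piece contained in $A_j$ meets some cell. Let $j^*$ be the first step that is terminal or not served. No cell contains $x$, so in every case the uncovered weight is at least $w(S_{j^*})/(4h^d)$.

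Suppose that $n_1$ plain steps and $n_2$ rich steps precede $j^*$. At a served rich step, at least two cells meet $A_j$, because each cell misses a heavy piece lying in the direction of its notch. Therefore $n_1+2n_2\le\ell P$. We claim that
\[
(d-1)n_1+dn_2\le\alpha(\ell)P .
\]
For $d\ge2$ this follows from $d\le2(d-1)$. For $d=1$, each notched shell lies on one side of $x$, and a served rich step needs a cell on each side. One side has at most $\lfloor\ell/2\rfloor$ cells, so $n_2\le\lfloor\ell/2\rfloor P$, as claimed.

It follows that $w(S_{j^*})\ge(4C_4)^{-\ell P}h^{-\alpha(\ell)P}w(Y)$. Since $P\log h\le\log4\kappa+Cs$ and $\alpha(\ell)\le d\ell$, the lemma follows.
\end{proof}

\section{Iteration Complexity}\label{sec:iter}

We begin with the away-step algorithm. Part (a) below is a direct application of its deterministic analysis. Part (b) shows that the resulting condition on $p$ cannot be relaxed.

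\begin{thm}\label{thm:away}
Consider the away-step algorithm under Assumptions~\ref{as:f} and~\ref{as:oracle}.
\begin{enumerate}
\item[(a)] For fixed $\X$ and $f$, if $1-p=\mathcal O(1/\log(1/\eps))$, then $\E T_\eps=\mathcal O(\log(1/\eps))$.
\item[(b)] Let $\X=[-1,1]$, $f(x)=\mu x^2/2$, $X_0=-1$, $\kappa>1$ and $\eps<\mu/2$. There is an i.i.d.\ $p$-oracle for which
\[
\E T_\eps=\sum_{i=1}^np^{-i}\ge\Big(\frac\mu{2\eps}\Big)^{(\kappa-1)\log(1/p)/2},\qquad n=\Big\lceil\frac{\log(\mu/(2\eps))}{2\log(\kappa/(\kappa-1))}\Big\rceil .
\]
On this instance, $\E T_\eps=\mathcal O(\log(1/\eps))$ only if $1-p=\mathcal O(1/\log(1/\eps))$.
\end{enumerate}
\end{thm}

\begin{proof}
By \cite[Lemma 4.7]{BH}, there is a constant $\beta_2>0$, independent of $\eps$, with the following property. Before $T_\eps$, a good estimate does not increase $f(X_k)-f^*$, and it multiplies this gap by at most $1-\beta_2$ unless the step is a drop. Let $N$ be the number of vertices. A drop removes an active vertex and any other step adds at most one, so any $n$ consecutive steps include at least $(n-N)/2$ that are not drops. Hence, for some $n=\mathcal O(\log(1/\eps))$, a run of $n$ good estimates reaches an $\eps$-optimal point from any state. This gives $\E T_\eps\le np^{-n}$ and proves (a).

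In (b), the update moves $X_k$ to the point of $[-1,1]$ nearest to $X_k-G_k/L$. Let $G_k=\mu X_k$ with probability $p$, and $G_k=2L$ otherwise. The first answer multiplies $X_k$ by $1-1/\kappa$, and the second returns it to $-1$. So $T_\eps$ is the waiting time for $n$ consecutive successes, whose mean is the displayed sum. The sum is at least $\max\{p^{-n},(n/2)p^{-n/2}\}$. Together with $\log(\kappa/(\kappa-1))\le1/(\kappa-1)$, this gives the remaining claims.
\end{proof}

In contrast, the reweighting algorithm has a logarithmic hitting time for every fixed $p>0$.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:f} and~\ref{as:oracle} hold. Let $\ell\ge1$ be an integer with $\eta=p-1/(\ell+1)>0$, and let $\theta$ be as in Lemma~\ref{lem:point}. With $R=\lceil\log(4/\theta)/(2\eta^2)\rceil$, Algorithm~\ref{alg:rw} satisfies
\[
\E T_\eps\le K\log(2+L/\eps)\quad\text{and}\quad\Prob\big(T_\eps>K\log(2+L/\eps)+Kt\big)\le e^{-t}\quad(t\ge0),
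\]
where $K=\eta^{-2}\kappa^{\alpha(\ell)}\exp(C\ell\sqrt{\log4\kappa})$.
\end{thm}

\begin{proof}
Write $Y=Y_{F^*}$, and let $w_n$ be its weights after $n$ rounds. Whatever the answers, Lemma~\ref{lem:point} gives
\[
w_n(y^*)\le w_n(Y)\le|Y|(1-\theta/2)^n .
\]
Let $I_n$ be the indicator that no $\eps$-optimal point is visited in the first $n$ rounds, and consider the Lyapunov process $\Phi_n=I_n/w_n(y^*)$.

Condition on the history up to the choice of the point $x\in F^*$ in round $n+1$. If $x$ or an earlier point is $\eps$-optimal, then $\Phi_{n+1}=0$. Otherwise $\|x-x^*\|>r$. By the Azuma--Hoeffding inequality, the probability of at most $R/(\ell+1)$ good answers at $x$ is then at most $e^{-2\eta^2R}\le\theta/4$. By Lemma~\ref{lem:cells}, the weight of $y^*$ can be halved only on that event. Hence $\E\Phi_{n+1}\le(1+\theta/4)\E\Phi_n$. Since $\Phi_0=1$,
\[
\Prob(I_n=1)\le|Y|(1-\theta/2)^n(1+\theta/4)^n\le|Y|e^{-\theta n/4}.
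\]
Each round takes at most $CR$ iterations, and $\log|Y|\le C\log(2+L/\eps)$. Also, $R\le C\eta^{-2}\ell\log4\kappa$. Taking $n=\lceil4(\log|Y|+t)/\theta\rceil$ gives the tail bound, once the constant in $K$ is large enough. Integrating the tail bound and enlarging the constant again gives the bound on the mean.
\end{proof}

\section{Minimax Complexity}\label{sec:minimax}

We now show that no algorithm can do much better.

\begin{thm}\label{thm:lower}
Let $\ell$ be an integer with $2\le\ell\le1/p$. There is a constant $C$ such that, if $\kappa\ge2C$ and $\eps\le\mu\rho^2\kappa^{-2\ell}$, then
\[
H(p,\eps)\ge\Big(\frac\kappa C\Big)^a\,\frac{\log(\mu\rho^2/\eps)}{32\,\ell\log\kappa}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $d\ge1$ and $a=\lfloor\ell/2\rfloor$. Here the bound holds even for oracles that return the exact gradient with probability at least $p$.
\item[(b)] $d\ge2$, $\ell>\ell_0$ and $a=(d-1)(\ell-\ell_0)$, where $\ell_0$ is as in Lemma~\ref{lem:tilt}.
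\end{enumerate}
In both cases the oracles may be required to be i.i.d., and also unbiased if $\ell<1/p$.
\end{thm}

\begin{proof}
Take $m=\lfloor\ell/2\rfloor$ in (a), and $m=\ell-\ell_0$ in (b). Put $n=\lfloor\log(\mu\rho^2/\eps)/(2m\log\kappa)\rfloor$. The condition on $\eps$ gives $n\ge1$, and hence $n\ge\log(\mu\rho^2/\eps)/(4\ell\log\kappa)$. It also holds that $\eps\le\mu\rho^2\kappa^{-2mn}$. For large enough $C$, the integers $b$ in Lemmas~\ref{lem:exact} and~\ref{lem:tilt} satisfy $b\ge\kappa/C\ge2$. Those lemmas supply a $(q,m,n,\ell)$-family with $q^m=b^a$, and Lemma~\ref{lem:game} gives the result.
\end{proof}

Combining the upper and lower bounds gives the remaining results stated in the introduction.

\begin{thm}\label{thm:main}
Fix $\X$, $\eps_g$ and $\mu$.
\begin{enumerate}
\item[(a)] Fix $p\le1/2$. Let $\mathcal H(\kappa)$ denote either the lower or the upper limit of $H(p,\eps)/\log(1/\eps)$ as $\eps\to0$. Then, as $\kappa\to\infty$,
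\begin{gather*}
\mathcal H(\kappa)=\kappa^{\lfloor1/(2p)\rfloor+o(1)}\qquad\text{if }d=1,\\
\kappa^{(d-1)(\lfloor1/p\rfloor-\ell_0)-o(1)}\le\mathcal H(\kappa)\le\kappa^{(d-1)\lfloor1/p\rfloor+o(1)}\qquad\text{if }d\ge2 .
\end{gather*}
\item[(b)] Fix $\kappa\ge2C$, with $C$ as in Theorem~\ref{thm:lower}, and let $p=p(\eps)\in(0,1]$. As $\eps\to0$, we have $H(p,\eps)=\mathcal O(\log(1/\eps))$ if and only if $1/p=\mathcal O(1)$. Moreover, $H(p,\eps)$ is bounded by a power of $\log(1/\eps)$ if and only if $1/p=\mathcal O(\log\log(1/\eps))$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\ell=\lfloor1/p\rfloor$, and note that $\lfloor\ell/2\rfloor=\lfloor1/(2p)\rfloor$. If $d\ge2$ and $\ell\le\ell_0$, the lower bound already follows from Theorem~\ref{thm:lower}(a).

For (b), Theorem~\ref{thm:upper} with $\ell=\lceil2/p\rceil$ has $\eta\ge p/2$, and gives $H(p,\eps)\le e^{\mathcal O(1/p)}\log(2+L/\eps)$. This proves that both conditions are sufficient. For necessity, apply Theorem~\ref{thm:lower}(a) with
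\[
\ell=\min\Big\{\Big\lfloor\frac1p\Big\rfloor,\Big\lfloor\frac{\log(\mu\rho^2/\eps)}{2\log\kappa}\Big\rfloor\Big\}.
\]
Whenever $\ell\ge2$, it gives $H(p,\eps)\ge2^{\lfloor\ell/2\rfloor}\log(\mu\rho^2/\eps)/(32\ell\log\kappa)$. If $1/p$ is unbounded as $\eps\to0$, then so are $\ell$ and $H(p,\eps)/\log(1/\eps)$. If $1/(p\log\log(1/\eps))$ is unbounded, then so is $\ell/\log\log(1/\eps)$, and no power of $\log(1/\eps)$ bounds $H(p,\eps)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} A.~Beck and S.~Shtern, \emph{Linearly convergent away-step conditional gradient for non-strongly convex functions}, Math. Program., 164 (2017).
\bibitem{BCS} A.~S. Berahas, L.~Cao and K.~Scheinberg, \emph{Stochastic and noisy oracles in smooth continuous optimization}, arXiv:2610.41086, 2026.
\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg, \emph{Convergence rate analysis of a stochastic trust-region method via supermartingales}, INFORMS J. Optim., 1 (2019).
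\bibitem{BH} N.~Boonsiriphatthanajaroen and S.~G. Henderson, \emph{A new convergence analysis of two stochastic Frank-Wolfe algorithms}, arXiv preprint, April 2025.
\bibitem{CS} C.~Cartis and K.~Scheinberg, \emph{Global convergence rate analysis of unconstrained optimization methods based on probabilistic models}, Math. Program., 169 (2018).
\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant, \emph{Learning from untrusted data}, in Proc. STOC, 2017.
\bibitem{DMS} A.~Deligkas, G.~B. Mertzios and P.~G. Spirakis, \emph{Binary search in graphs revisited}, Algorithmica, 81 (2019), pp.~1757--1780.
\bibitem{DTUW} D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski and D.~Wolleb-Graf, \emph{A framework for searching in graphs in the presence of errors}, arXiv:1804.02075, 2018.
\bibitem{DKPT} I.~Diakonikolas, S.~Karmalkar, J.~Park and C.~Tzamos, \emph{First order stochastic optimization with oblivious noise}, arXiv:2408.02090, 2024.
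\bibitem{DJW} S.~Droste, T.~Jansen and I.~Wegener, \emph{Upper and lower bounds for randomized search heuristics in black-box optimization}, Theory Comput. Syst., 39 (2006).
\bibitem{EKS} E.~Emamjomeh-Zadeh, D.~Kempe and V.~Singhal, \emph{Deterministic and probabilistic binary search in graphs}, in Proc. STOC, 2016.
\bibitem{GIZ} D.~Goldfarb, G.~Iyengar and C.~Zhou, \emph{Linear convergence of stochastic Frank Wolfe variants}, in Proc. AISTATS, 2017.
\bibitem{GRVZ} S.~Gratton, C.~W. Royer, L.~N. Vicente and Z.~Zhang, \emph{Complexity and global rates of trust-region methods based on probabilistic models}, IMA J. Numer. Anal., 38 (2018).
\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi, \emph{On the global linear convergence of Frank-Wolfe optimization variants}, in Proc. NIPS, 2015.
\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
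\bibitem{PS} C.~Paquette and K.~Scheinberg, \emph{A stochastic line search method with expected complexity analysis}, SIAM J. Optim., 30 (2020).
\bibitem{SX} K.~Scheinberg and M.~Xie, \emph{Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis}, arXiv:2511.19411, 2025.
\end{thebibliography}

\end{document}
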